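# Multi-Bit Distortion-Free Watermarking with Optimal, Doubly Exponential Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Distortion-free watermarks can carry a message in the output of a language model. Schemes that generate token by token, such as the DISC scheme of Kordi Boroujeny et al. (2024), pay for a failure probability $\beta$ with a number of tokens that grows as $\ln(1/\beta)$. We reduce this to $\ln\ln(1/\beta)$. Our scheme embeds $m$ bits at false positive rate $\alpha$ and preserves the output distribution exactly. It makes $1+\varepsilon$ model calls per token on average and is decoded in polynomial time without the model. On every text $W$ of sufficient empirical entropy, the probability of a missed detection or of any wrong bit is at most $\exp(-(1-\varepsilon)\alpha2^{-m}/P(W))$, where $P(W)$ is the probability of the text. This is doubly exponentially small in the length. We prove that the exponent is optimal, including its leading constant, even for computationally unbounded schemes. We also determine the order of the best error exponent under a hard limit on model calls.

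## 1 Introduction

Large language models (LLMs) now write text that readers cannot reliably tell from human writing. Tracing such text to its origin has therefore become important, and watermarking is one of the main tools for doing so. The scheme of Kirchenbauer et al. (2023) changes the distribution of the output. Aaronson (2023), Christ et al. (2024) and Kuditipudi et al. (2024) avoid this by correlating the tokens with a secret key.

Kordi Boroujeny et al. (2024) asked for a watermark that also carries a message. Their requirements can be grouped as follows.

I. **Distortion-free:** whatever the message, the output follows the law of the model.

II. *Few false alarms:* a text written without the key is flagged with probability at most $\alpha$.

III. **Reliable multi-bit recovery:** the watermark is found, and its $m$ bits are read correctly, except with probability $\beta$.

IV. *Efficient decoding:* the decoder does not search through all $2^m$ messages.

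Write $A=\ln(2^m/\alpha)$. For a vocabulary $\mathcal V$ and an entropy of $\zeta$ nats per token, their main estimate of the number of tokens that DISC needs for detection is, up to lower-order terms,

$$L_{\min}\approx\frac{\log_2|\mathcal V|}{\zeta^2}\Big(\sqrt{2A}+\sqrt{4.4\ln(1/\beta)}\Big)^2. \tag{1}$$

It is derived from a normal approximation.

Related work has improved the payload and the decoding guarantees. Zamir (2024) embeds long messages with a feedback code, and Guo et al. (2026) use posterior matching with a confirmation phase. Gilani et al. (2026) find the capacity for i.i.d. next-token distributions. Batorski et al. (2026) certify the probability of returning a wrong message. All these schemes commit to each token as it is generated.

Other work optimizes the error without restricting computation. He et al. (2025, 2026) and Y.-S. Huang et al. (2026) find the least multi-bit error when the law of the key may be adapted to the model and the prompt. A decoder that knows neither, as in DISC, does not have this freedom. B. Huang et al. (2023) determine the worst-case additive loss from giving it up in the zero-bit case. A very small error can be obtained without that freedom by applying Aaronson's sampler to whole texts, but this takes up to $|\mathcal V|^L$ model calls for $L$ tokens.

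We show that essentially the same error is attainable at almost the cost of ordinary sampling, and that no scheme does better. With $1+\varepsilon$ expected calls per token, (1) is replaced for large $L$ by the proved sufficient condition

$$L\ \ge\ \max\Big\{\Big(\frac{4.81}{\zeta^2}+\frac{3.11}{\zeta}\Big)A,\ \ \frac{A+\ln\ln(1/\beta)+1}{\zeta}\Big\}. \tag{2}$$

The vocabulary factor is gone, $\beta$ covers recovery of the whole message, and $\ln(1/\beta)$ has become $\ln\ln(1/\beta)$. The second term is necessary to within $2/\zeta$ tokens. With a larger constant number of calls per token, the first term drops to $(1+\varepsilon)A/\zeta$, so the length is optimal to first order in $m$, $\alpha$ and $\beta$ together. Here $\beta$ is the error on texts whose empirical entropy is at least $\zeta$ per token (Definition 2.3).

**Table 1.** Distortion-free schemes with payload proportional to $L$. **A:** token-by-token schemes, such as Zamir (2024) and Gilani et al. (2026). **B:** Y.-S. Huang et al. (2026). **C:** Aaronson's sampler on whole texts.

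| | **A** | **B** | **C** | **This work** |
|---|---|---|---|---|
| key law independent of the model | ✓ | ✗ | ✓ | ✓ |
| about one model call per token | ✓ | ✗ | ✗ | ✓ (expected) |
| error at most doubly exponentially small | ✗ (Theorem 5.3) | ✓ | ✓ | ✓ |

Our encoder writes a draft, checks that it decodes, and tries again if it does not. Rejection sampling is a classical tool in steganography (Hopper et al., 2002). Used directly, it only converts error into distortion, because texts that are easy to watermark become too frequent. The main task is to cancel this bias exactly, although all drafts share one key and the bias is not known in closed form. The general plan of spending heavily on rare failures comes from feedback coding under an average power constraint (Schalkwijk and Kailath, 1966; Gallager and Nakiboğlu, 2010).

Section 2 sets up the problem. Section 3 gives the code used for a single draft, and Section 4 builds the full scheme. Section 5 gives the lower bounds and the minimum number of tokens. Section 6 contains a numerical example, and Section 7 concludes. The proofs are in the appendices.

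## 2 Preliminaries

We write $W_{[t]}=(w_1,\dots,w_t)$ for a prefix, $\{x\}$ for the fractional part of a real number, and $x_+=\max(x,0)$. Throughout, $|\mathcal V|\ge2$ and $L\ge2$.

**Definition 2.1 (Language model).** A model with a fixed prompt assigns a next-token distribution to every prefix. A *call* returns this distribution for one prefix. The induced law on texts $W\in\mathcal V^L$ is $P(W)=\prod_tp_t(W)$, where $p_t(W)$ is the probability of $w_t$ after $W_{[t-1]}$. Shorter responses are padded with a terminating token. For a prefix $R$, $P(R)$ is the probability that the text begins with $R$.

**Definition 2.2 (Watermarking scheme).** An *$(m,\alpha)$-scheme* consists of a random key, an encoder and a decoder. Neither the decoder nor the law of the key depends on the model or the message. The encoder receives the key and a message $M\in\{0,\dots,2^m-1\}$, makes calls, tosses private coins, and outputs a text $\mathbf W$. The decoder $\mathsf{Dec}$ maps the key and a text to a message or to $\bot$. We require:

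1. $\mathbf W$ has law $P$, for every model and every message.
2. $\mathsf P\{\mathsf{Dec}(W)\ne\bot\}\le\alpha$ for every fixed text $W$.

For $P(W)>0$, the *error at $W$* is
$$\mathrm{err}(W)=\mathsf P\{\mathsf{Dec}(\mathbf W)\ne M\mid\mathbf W=W\}.$$

This quantity bounds both the false negative rate and the bit error rate. We put $a=\alpha2^{-m}$, so that $A=\ln(1/a)$.

**Definition 2.3 (Empirical entropy).** The *surprisal* of token $t$ is $\ln(1/p_t(W))$. Let
$$S(W)=\ln\frac1{P(W)},\qquad S^\circ(W)=S(W)-\max_t\ln\frac1{p_t(W)}.$$
A text is *$\zeta$-typical* if $S(W)\ge\zeta L$ and no token has surprisal above $\sqrt L$.

The last condition fails with probability at most $L|\mathcal V|e^{-\sqrt L}$, by a union bound. Hence a stationary ergodic source with entropy rate above $\zeta$ produces a $\zeta$-typical text with probability tending to one. Our theorems do not assume stationarity.

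Following Christ et al. (2024), we state guarantees for texts of sufficient empirical entropy. The unconditional error also includes, at worst, the probability that the model produces some other text. Some such term is unavoidable: every scheme has a message with error at least $\sum_W(P(W)-a)_+$ (He et al., 2025).

As in the analysis of DISC, the keyed pseudorandom function is idealized as a random function with exact uniform outputs. A key lookup or a real operation (arithmetic, logarithm, power or rounding) counts as one step.

We use two known tools. The first underlies Aaronson's sampler. Given a distribution $D$ on a finite set and numbers $u_v\in[0,1)$, the *winner of the race* is the element $v$ of the support of $D$ that minimizes $-\ln(1-u_v)/D(v)$.

**Lemma 2.4.** If the $u_v$ are independent and uniform, then for $z\in[0,1)$ and $D(v)>0$,
$$\mathsf P\{v\text{ wins and }u_v\ge z\}=D(v)(1-z)^{1/D(v)}.$$

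The second tool is a Bernoulli factory, which turns coins of one unknown bias into a coin of a related bias.

**Theorem 2.5 (Huber, 2016, Theorem 1).** Let $C>1$ and $\eta\in(0,1)$. There is an algorithm that, given independent coins of unknown bias $f\le(1-\eta)/C$, outputs a coin of bias exactly $Cf$. It uses at most $9.5\,C/\eta$ input coins in expectation.

Huber's algorithm takes a constant number of steps per input coin.

## 3 Multi-Bit Embedding in One Pass

DISC represents $M$ by a fixed cyclic shift $M2^{-m}$ of its sampling intervals. This limits its payload. Give the encoders for $M$ and $M+1$ the same independent uniform numbers. At each of the $L_b=L\lceil\log_2|\mathcal V|\rceil$ binary steps, they first disagree with probability at most $2^{1-m}$. Their two errors therefore sum to at least $1-2^{1-m}L_b$, and a message error below $1/4$ forces $2^m\le4L_b$.

We keep the cyclic shift, which also appears in Fernandez et al. (2023), and update it after each token so that nearby shifts move apart. This is an instance of posterior matching (Horstein, 1963; Shayevitz and Feder, 2011) with random shifts (Li and El Gamal, 2015).

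To embed a word $c\in\{0,\dots,2^k-1\}$ in $\ell$ tokens, where $k,\ell\ge1$, set
$$\kappa=k\ln2,\qquad\rho=\frac{\kappa+\sqrt{2\kappa\ell}}{\ell},\qquad\omega=\frac1{1+\rho}.$$
The key is an array $(y_{t,v})$ of independent uniform numbers, indexed by $t\le\ell$ and $v\in\mathcal V$.

**Algorithm 1 (One-pass encoder).** Set $\phi_1=c2^{-k}$. For $t=1,\dots,\ell$:

1. Call the model. Let $w_t$ be the winner of the race with the numbers $\{y_{t,v}+\phi_t\}$, $v\in\mathcal V$.
2. Set $u_t=\{y_{t,w_t}+\phi_t\}$ and $\phi_{t+1}=u_t^{\omega}$.

The update is $\phi_{t+1}=g_t(\phi_t)$, where
$$g_t(\phi)=\{y_{t,w_t}+\phi\}^\omega.$$
Each $g_t$ is an orientation-preserving homeomorphism of the circle $[0,1)$, determined by the text and the key. The decoder forms the *list*
$$c_t=\big\lceil2^k\,(g_1^{-1}\circ\dots\circ g_t^{-1})(0)\big\rceil\bmod2^k,\qquad t=1,\dots,\ell. \tag{3}$$
This takes $O(\ell^2)$ steps. Let $c_0=\pi^2/6-1=0.6449\ldots$

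**Proposition 3.1.** For every model and every word $c$, the following hold.

(i) The text has the law of the model. Given the text, the $u_t$ are independent, with $\mathsf P\{u_t\ge z\}=(1-z)^{1/p_t}$.

(ii) Let $\delta\in(0,1)$ and $T\ge\kappa+\sqrt{2\kappa\ell}+2\sqrt{\ell\ln(2/\delta)}$. Given any text of total surprisal at least $\min\{T/c_0,\ T+\ell/2\}$, the list (3) contains $c$ with probability at least $1-\delta/2$.

We need only a small constant $\delta$ here. The next section drives the error down.

## 4 Multi-Bit Distortion-Free Watermarking with Verification

Fix $0<\varepsilon\le1/2$ and $0<\alpha\le\varepsilon/32$. Define
$$\delta=\frac\varepsilon{16},\qquad s=\Big\lceil\log_2\frac{L^2}{\delta\alpha}\Big\rceil,\qquad k=m+s,\qquad\kappa=k\ln2,$$
$$J=\lceil L\log_2|\mathcal V|\rceil+1,\qquad\lambda=\ln\frac J\delta,\qquad T=\kappa+\sqrt{2\kappa L}+2\sqrt{L\ln\frac2\delta}.$$
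Call a text *eligible* if
$$S^\circ(W)\ \ge\ \lambda+\min\{T/c_0,\ T+L/2\}. \tag{4}$$
No target error probability appears in this condition.

**Theorem 4.1 (Main theorem).** There is an $(m,\alpha)$-scheme with the following properties for every model and every message.

(i) The encoder makes at most $(1+\varepsilon)L$ calls and takes $O(L^3+L|\mathcal V|)$ steps, both in expectation.

(ii) The decoder takes $O(L^3)$ steps.

(iii) Every eligible text satisfies
$$\mathrm{err}(W)\ \le\ \exp\Big(-(1-\varepsilon)\frac{\alpha2^{-m}}{P(W)}\Big). \tag{5}$$

### 4.1 The decoder

The key consists of independent *sub-keys*, one for each nonempty string of at most $L$ tokens.

- The sub-key of a string $R$ of length $n<L$ is an array $y^R$ for Algorithm 1 with $\ell=L-n$, together with a uniformly random function $h_R$ from messages to $s$-bit tags.
- The sub-key of a complete text $W$ is one uniform number $z_W\in[0,1)$.

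We identify $k$-bit words with pairs (message, tag), and put $a'=(1-\delta)a$.

**Algorithm 2 (Decoder).**

1. *Level $L$.* If $z_W<2^ma'$, return $\lfloor z_W/a'\rfloor$.
2. *Levels $n=L-1,\dots,1$, in this order.* Let $R=W_{[n]}$. Compute the list (3) for the remaining $L-n$ tokens, using $y^R$. If it contains a word of the form $(M',h_R(M'))$, return the first such $M'$.
3. Return $\bot$.

Longer prefixes take priority. As a result, a draft that is decoded at prefix $R$ cannot be spoiled by a sub-key shared with texts that do not begin with $R$.

### 4.2 Encoding with random initialization

The *initial chunk* of a text is its shortest prefix $R$ of length less than $L$ with $P(R)\le e^{-\lambda}$, if there is one. No chunk is a proper prefix of another. Christ et al. (2024) and DISC sample such a chunk to make responses to repeated prompts differ. We use it to make successive drafts independent.

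A *draft* is produced by sampling a chunk $R$ with private coins and completing it by Algorithm 1, with the array $y^R$ and the word $(M,h_R(M))$. It is *verified* if Algorithm 2 returns $M$ at one of the levels $L,\dots,|R|$. If $L$ tokens are sampled without forming a chunk, they are the draft, and no sub-key is read.

Retrying creates two biases. The first is that the probability of verification depends on the text. The next lemma removes it. Put $\sigma=1-2\delta$.

**Lemma 4.2 (Acceptance test).** Suppose that no sub-key of a string beginning with the draft's chunk was read before the draft was produced. There is a test that accepts with probability exactly $\sigma$, conditionally on the text of the draft, and that accepts an eligible draft only if it is verified. The test makes no calls, takes $O(L^3)$ expected steps, and reads only sub-keys of prefixes of the draft that begin with its chunk.

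The second bias is that the chunk of a rejected draft cannot be used again, since its sub-keys have been read. Removing chunks works against the more probable ones. We compensate with the weights of Brewer's method for sampling without replacement (Brewer, 1975):
$$r(x)=(1-3\delta)\,\frac{1-x}{\sigma-x},\qquad0\le x\le\delta. \tag{6}$$
On this interval, $(1-3\delta)/\sigma\le r(x)\le1$.

**Algorithm 3 (Encoder).** Start with no removed chunks and $Z=1$. Perform at most $J$ rounds of Steps 1–4.

1. Sample tokens with private coins until a chunk $R$ is formed or $L$ tokens are drawn. If $R$ has been removed, end the round.
2. Put $x=P(R)/Z$, or $x=0$ if there is no chunk. With probability $1-r(x)$, end the round.
3. Complete the draft and apply the acceptance test. If it accepts, output the draft and stop.
4. If the rejected draft has a chunk $R$, remove $R$ and set $Z\leftarrow Z-P(R)$.

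*Final stage.* If no draft was accepted, let $\pi$ be $P$ conditioned on not beginning with a removed chunk. Output the winner of the race for $\pi$ over whole texts, with the numbers $\{z_W-Ma'\}$.

At most $J$ chunks are removed, each of probability at most $\delta/J$. Thus $Z\ge1-\delta$ and $x\le\delta/(J(1-\delta))\le\delta$ throughout, so Step 2 is well defined.

The final stage takes exponential time. It is reached so rarely that it adds less than one call to the expected cost. Appendix C proves Lemma 4.2 and Theorem 4.1.

### 4.3 Reusing the key

Theorem 4.1 also holds for any larger $\lambda$, with (4) changed accordingly. Random initialization then keeps its original purpose.

**Proposition 4.3.** Suppose that one key is used for $Q$ responses, with prompts and messages chosen adaptively from the earlier responses. The joint law of the responses is within $Q^2J^2e^{-\lambda}+Q8^{-J}$ of ordinary sampling in total variation.

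## 5 Minimum Number of Tokens

The lower bounds use models with random supports, an approach familiar from black-box steganography (Dedić et al., 2009).

Split the $L$ positions into consecutive blocks of lengths $b_1,b_2,\dots$, and fix integers $1\le d_i<Q_i:=|\mathcal V|^{b_i}$. A *tree model* attaches to every string of $i-1$ complete blocks a set of $d_i$ values for block $i$, and draws that block uniformly from the set. Put
$$N=\prod_id_i,\qquad K=\prod_i(1-d_i/Q_i)^{-1},\qquad G=\max_iQ_i^{d_i}.$$
Every text produced by a tree model has probability $1/N$.

**Theorem 5.1.** For every $(m,\alpha)$-scheme, whatever its running time, some message and some tree model have error probability at least
$$(1-Ka)_+^{\,N}. \tag{7}$$
If the encoder never makes more than $q$ calls, some message and some tree model have error probability at least
$$(1-Ka)_+\,G^{-q}. \tag{8}$$

For long blocks with entropy rate below $\ln|\mathcal V|$, the factor $K$ is close to one, and (7) matches (5).

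**Corollary 5.2.** Fix $|\mathcal V|$, $0<\zeta<\ln|\mathcal V|$ and $0<\varepsilon\le1/2$. There is $L_0$ such that the following hold for all $L\ge L_0$, all $m$, all $\alpha\le\varepsilon/32$ and all $0<\beta\le1/e$. Write $B=\ln\ln(1/\beta)$. Call a scheme *$\beta$-reliable* if $\mathrm{err}(W)\le\beta$ for all models, messages and $\zeta$-typical texts.

(a) If (2) holds, the scheme of Theorem 4.1 is $\beta$-reliable.

(b) If $\zeta L\ge\max\{(1+\varepsilon)A,\ A+B+1\}$, there is a $\beta$-reliable $(m,\alpha)$-scheme with $O(L)$ expected calls, $O(L^3)$ expected encoding steps and $O(L^3)$ decoding steps. The constants depend on $|\mathcal V|$, $\zeta$ and $\varepsilon$.

(c) Every $(m,\alpha)$-scheme has a model, a message and a $\zeta$-typical text with
$$\mathrm{err}(W)\ge\exp\big(-(1+\varepsilon)\,\alpha2^{-m}e^{\zeta L}\big).$$
In particular, every $\beta$-reliable scheme has $\zeta L\ge A+B-1$.

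Theorem 4.1 bounds the number of calls only in expectation. The next result shows that this is necessary: under a hard limit, the error exponent is proportional to the limit.

**Theorem 5.3.** Fix $|\mathcal V|$, $0<\zeta<\ln|\mathcal V|$ and $\tau>0$. There are $C_1,C_2>0$ such that the following holds for all large $L$ and all $m$ and $\alpha\in(0,1)$ with
$$\tau L\le A\le L\big/\big(4.81/\zeta^2+3.11/\zeta\big).$$
Let $\beta^*(q)$ be the infimum, over $(m,\alpha)$-schemes that never make more than $q$ calls, of the worst error on $\zeta$-typical texts. Then
$$\beta^*(q)\ge e^{-C_2q}\quad\text{for all }q\ge1,\qquad\beta^*(q)\le e^{-C_1q}\quad\text{for }3L\le q\le e^{C_1L}.$$

Taking $q=L$ shows that no token-by-token scheme does better than a single exponential at these payloads.

## 6 Numerical Example

Take $|\mathcal V|=50272$, $m=32$, $\alpha=10^{-6}$, $\varepsilon=0.1$ and $L=500$. Then $k=78$, $T\approx394.0$ and $\lambda\approx14.0$, and the right side of (4) is just below $625$.

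A text is therefore eligible if it has $1.25$ nats per token after its most surprising token is discounted. The encoder makes at most $550$ calls on average, and (5) bounds the error by $\exp(-e^{588})$. In an implementation, the error on such texts would thus be governed by the pseudorandom function and the numerical precision.

At the same entropy, the formula of Kordi Boroujeny et al. asks for more than $2{,}500$ tokens at $\beta=10^{-6}$, and for more than $7{,}800$ at $\beta=2^{-128}$. These figures are evaluations of formulas; we report no experiments.

## 7 Conclusion

The best error attainable by any model-agnostic distortion-free watermark is doubly exponentially small in the empirical entropy. We attained it, up to a factor $1-\varepsilon$ in the exponent, with efficient decoding and $1+\varepsilon$ expected calls per token.

The scheme has two limitations. It checks a response before releasing it, so it does not stream. Its guarantees are also for unedited text. It remains open whether doubly exponential reliability can be combined efficiently with robustness to a bounded number of edits. We do not claim that the constants in the first term of (2) are optimal for this number of calls.

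## References

- Aaronson, S. (2023). Watermarking of large language models. Talk, Simons Institute.
- Batorski, P., Spurek, P., Swoboda, P. (2026). CertMark: Distortion-free multi-bit watermarking with certified decoding. arXiv:2609.33332.
- Brewer, K. R. W. (1975). A simple procedure for sampling πpswor. *Australian Journal of Statistics* 17.
- Christ, M., Gunn, S., Zamir, O. (2024). Undetectable watermarks for language models. *COLT*.
- Dedić, N., Itkis, G., Reyzin, L., Russell, S. (2009). Upper and lower bounds on black-box steganography. *Journal of Cryptology* 22.
- Fernandez, P., Chaffin, A., Tit, K., Chappelier, V., Furon, T. (2023). Three bricks to consolidate watermarks for large language models. *WIFS*.
- Gallager, R. G., Nakiboğlu, B. (2010). Variations on a theme by Schalkwijk and Kailath. *IEEE Trans. Inf. Theory* 56.
- Gilani, A., Vithana, S., Long, C. X., Kosut, O., Sankar, L., Calmon, F. P. (2026). ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
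- Guo, S., Vithana, S., Gilani, A., Sankar, L., Kosut, O., Calmon, F. P. (2026). Feedback coding enables inference-time covert agentic communication. arXiv:2609.24994.
- He, H., Liu, Y., Wang, Z., Mao, Y., Bu, Y. (2025). Distributional information embedding: A framework for multi-bit watermarking. Preprint.
- He, H., Liu, Y., Shen, Z., Wang, Z., Mao, Y., Bu, Y. (2026). Fundamental trade-offs in multi-bit watermarking of stochastic processes. arXiv:2605.08826.
- Hopper, N., Langford, J., von Ahn, L. (2002). Provably secure steganography. *CRYPTO*.
- Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory* 9.
- Huang, B., Zhu, H., Zhu, B., Ramchandran, K., Jordan, M. I., Lee, J. D., Jiao, J. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
- Huang, Y.-S., Tian, C., Narayanan, K. (2026). Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints. arXiv:2604.08759.
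- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25. arXiv:1308.1562.
- Kirchenbauer, J., Geiping, J., Wen, Y., Katz, J., Miers, I., Goldstein, T. (2023). A watermark for large language models. *ICML*.
- Kordi Boroujeny, M., Jiang, Y., Zeng, K., Mark, B. (2024). Multi-bit distortion-free watermarking for large language models. arXiv:2402.16578.
- Kuditipudi, R., Thickstun, J., Hashimoto, T., Liang, P. (2024). Robust distortion-free watermarks for language models. *TMLR*.
- Li, C. T., El Gamal, A. (2015). An efficient feedback coding scheme with low error probability for discrete memoryless channels. *IEEE Trans. Inf. Theory* 61.
- Nacu, Ş., Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- Schalkwijk, J. P. M., Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory* 12.
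- Shayevitz, O., Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory* 57.
- Zamir, O. (2024). Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360.

## Appendix A. Preliminaries

**Proof of Lemma 2.4.** The variables $-\ln(1-u_v)/D(v)$ are independent exponentials whose rates $D(v)$ sum to one. Their minimum is exponential of rate one and is independent of the minimizer, which has law $D$. When $v$ wins, $u_v\ge z$ holds exactly when the minimum is at least $-\ln(1-z)/D(v)$. ∎

## Appendix B. Multi-Bit Embedding in One Pass

This appendix proves Proposition 3.1.

### B.1 The law of a draft

Given the first $t-1$ rows of the array, $\phi_t$ is fixed and the numbers $\{y_{t,v}+\phi_t\}$ are independent and uniform. By Lemma 2.4, the conditional law of $(w_t,u_t)$ then depends only on the next-token distribution, and hence only on the earlier tokens. Multiplying these conditional laws gives (i). In particular, the joint law of the text and the $u_t$ does not depend on $c$.

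### B.2 A sufficient condition for list decoding

We claim that the list contains $c$ whenever
$$\sum_{t=1}^\ell\ln\frac1{u_t}\ \ge\ (1+\rho)\ell=\ell+\kappa+\sqrt{2\kappa\ell}. \tag{9}$$

Let $I_1$ be the arc $(\phi_1-2^{-k},\phi_1]$ of the circle, and let $I_{t+1}=g_t(I_t)$. Each $I_t$ is an arc $(\phi_t-\Delta_t,\phi_t]$. Its length satisfies $0<\Delta_t<1$, because a homeomorphism maps a proper arc to a proper arc.

By (3), $c_t=c$ if and only if $0\in I_{t+1}$. The map $g_t$ first rotates $I_t$ to $(u_t-\Delta_t,u_t]$ and then applies $u\mapsto u^\omega$, which fixes $0$. So $c_t=c$ if and only if $u_t<\Delta_t$.

Suppose that $c$ is not in the list. Then $u_t\ge\Delta_t$ for all $t$, and concavity gives
$$\Delta_{t+1}=u_t^\omega-(u_t-\Delta_t)^\omega\ \ge\ \omega u_t^{\omega-1}\Delta_t.$$
Since $1-\omega=\rho/(1+\rho)$, condition (9) yields
$$\ln\Delta_{\ell+1}\ge-\kappa-\ell\ln(1+\rho)+\ell\rho.$$
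With $z=\sqrt{2\kappa/\ell}$ we have $\rho=z+z^2/2$, so $\ln(1+\rho)\le z$. Therefore $\ln\Delta_{\ell+1}\ge-\kappa+\ell z^2/2=0$, which contradicts $\Delta_{\ell+1}<1$.

### B.3 The probability of that condition

Condition on the text, and let $\psi$ be the digamma function. For a token with $1/p_t=\nu$, part (i) says that $u_t$ has the Beta$(1,\nu)$ law. Hence, for $\xi\ge0$,
$$F(\xi):=\ln\mathsf E\,u_t^{\xi}=\ln\frac{\Gamma(1+\xi)\Gamma(1+\nu)}{\Gamma(1+\nu+\xi)}.$$
Write $\chi(\nu)=\psi(1+\nu)-\psi(2)$. Then
$$F(0)=0,\qquad F'(0)=-1-\chi(\nu),\qquad F''(\xi)\le\psi'(1+\xi)\le\pi^2/6.$$
Chernoff's bound gives, for $\eta>0$,
$$\mathsf P\Big\{\sum_t\ln\frac1{u_t}<\ell+\sum_t\chi(1/p_t)-\eta\Big\}\le\inf_{\xi\ge0}e^{-\xi\eta+\pi^2\ell\xi^2/12}=e^{-3\eta^2/(\pi^2\ell)}. \tag{10}$$
For $\eta=2\sqrt{\ell\ln(2/\delta)}$ this is at most $\delta/2$, since $12>\pi^2$.

Next, for $\nu\ge1$,
$$\chi(\nu)\ge\max\{c_0\ln\nu,\ \ln\nu-1/2\}. \tag{11}$$
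The first bound is known from Aaronson (2023) and Fernandez et al. (2023). To check it, note that
$$\frac{d\chi}{d\ln\nu}=\nu\psi'(1+\nu)=\int_0^\infty e^{-z}\frac{z/\nu}{e^{z/\nu}-1}\,dz.$$
This is increasing in $\nu$ and equals $\psi'(2)=c_0$ at $\nu=1$, where $\chi$ vanishes. The second bound follows from $\psi(1+\nu)\ge\int_\nu^{\nu+1}\psi=\ln\nu$ and $\psi(2)<1/2$.

Under the hypothesis of (ii), (11) gives $\sum_t\chi(1/p_t)\ge T$. By (10), condition (9) then holds with probability at least $1-\delta/2$. ∎

## Appendix C. Multi-Bit Distortion-Free Watermarking with Verification

### C.1 False alarms and decoding time

Fix a text. Level $L$ returns a message with probability $2^ma'=(1-\delta)\alpha$. The other levels examine at most $L^2$ words in total. The lists do not depend on the tag functions, so each word has a correct tag with probability $2^{-s}$. The false positive rate is therefore at most
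$$(1-\delta)\alpha+L^22^{-s}\le\alpha. \tag{12}$$
There are $L$ levels, each taking $O(L^2)$ steps. This proves Theorem 4.1(ii).

### C.2 Proof of Lemma 4.2

The encoder knows all the $p_t(W)$ of its draft $W$, so it can check (4). It accepts an ineligible draft with probability $\sigma$, using a private coin.

Let $W$ be eligible. Let $n$ be the first position at which its accumulated surprisal reaches $\lambda$. The first $n$ tokens have surprisal at most $\lambda+\max_t\ln(1/p_t(W))$. By (4), the remaining tokens have surprisal at least $\min\{T/c_0,T+L/2\}>0$. Thus $n<L$, and $R=W_{[n]}$ is the chunk of $W$.

Let $f$ be the probability that the draft is not verified, given that its text is $W$.

*Bounding $f$.* Verification can fail in two ways.

- The list at level $n$ omits $(M,h_R(M))$. By Proposition 3.1(ii), this has probability at most $\delta/2$.
- One of the levels $L,\dots,n$ offers a message other than $M$. Given $R$, the draft is determined by $y^R$ and $h_R(M)$. These are independent of the other values of $h_R$ and of the sub-keys of longer strings. So the count in (12) bounds this probability by $\alpha\le\delta/2$.

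Hence $f\le\delta$.

*Tossing a coin of bias $f$.* Draw a uniform tag, which fixes a word $c$ and the shift $\phi_1$. Draw independent $u_t$ from the laws in Proposition 3.1(i), for the tokens that follow $R$. Indexing these tokens from $1$, set recursively
$$y_{t,w_t}=\{u_t-\phi_t\},\qquad\phi_{t+1}=u_t^\omega.$$
By Appendix B.1, the tag and these entries have the correct joint law given the text. They are the only entries of $y^R$ that the decoder reads.

Draw the remaining tags and the sub-keys of longer prefixes afresh as they are needed, and run levels $L,\dots,n$. This simulated verification fails with probability exactly $f$. It takes $O(L^3)$ steps and uses neither the model nor the real key.

*The test.* We use a geometric series, as in Nacu and Peres (2005). Reject the draft if it is not verified. Otherwise draw an integer $i\ge0$ with probability $\sigma(1-\sigma)^i$. Toss $i$ independent coins of bias $f/(1-\sigma)=f/(2\delta)$, and accept if all show heads. These coins come from Theorem 2.5 with $C=1/(2\delta)$ and $\eta=1/2$, which applies because $f\le\delta$.

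The acceptance probability is
$$(1-f)\sum_{i\ge0}\sigma(1-\sigma)^i\Big(\frac f{1-\sigma}\Big)^i=\sigma.$$
The expected number of simulations is at most $(2\delta/\sigma)(9.5/\delta)=19/\sigma<21$. ∎

### C.3 The scheme is distortion-free

Consider the start of a round or of the final stage, and condition on everything the encoder has seen. Let $\mathcal S$ be the set of texts of positive probability that do not begin with a removed chunk. Then $P(\mathcal S)=Z$. Put $\pi=P(\cdot\mid\mathcal S)$.

A round that reads the key and does not stop the encoder removes its chunk. It reads only sub-keys of strings beginning with that chunk. All other sub-keys therefore still have their original joint law. They include $z_W$ for every $W\in\mathcal S$. Because no chunk is a proper prefix of another, they also include the sub-keys of all strings beginning with a chunk that has not been removed. So Proposition 3.1 and Lemma 4.2 apply in every round.

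We show by backward induction that the conditional law of the output is $\pi$. For the final stage, this is Lemma 2.4.

Now consider a round. For a chunk $R$ that has not been removed, put $x_R=P(R)/Z$. For $W\in\mathcal S$, let $x_W$ be this value for the chunk of $W$, or $0$ if $W$ has no chunk. The round has three kinds of outcome.

- It outputs $W$, with probability $Z\pi(W)\,r(x_W)\,\sigma$.
- It removes $R$, with probability $Zx_R\,r(x_R)(1-\sigma)$. By induction, $W$ is then output with probability $\pi(W)/(1-x_R)$ if $R$ is not its chunk, and never if it is.
- It neither stops nor removes a chunk, with some probability $p_0$. By induction, the output then has law $\pi$.

Define
$$C_*=p_0+\sum_R\frac{Zx_R\,r(x_R)(1-\sigma)}{1-x_R},$$
where the sum is over chunks that have not been removed. This number does not depend on $W$. Add the three contributions, leaving out of the sum the term for the chunk of $W$:
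$$\frac{\mathsf P\{\text{output}=W\}}{\pi(W)}=C_*+Z\,r(x_W)\Big(\sigma-\frac{(1-\sigma)x_W}{1-x_W}\Big)=C_*+Z\,r(x_W)\frac{\sigma-x_W}{1-x_W}.$$
By (6), the right side equals $C_*+Z(1-3\delta)$ for every $W\in\mathcal S$. The output lies in $\mathcal S$ almost surely, so this constant is one. This completes the induction.

At the first round $\pi=P$. Together with (12), this shows that Algorithms 2 and 3 form an $(m,\alpha)$-scheme.

### C.4 Cost of encoding

Given the past, a round stops the encoder with probability
$$\sum_{W\in\mathcal S}P(W)\,r(x_W)\,\sigma\ \ge\ Z(1-3\delta)\ \ge\ 1-4\delta.$$
The expected number of rounds is thus at most $1/(1-4\delta)$. Since $4\delta\le1/8$, the final stage is reached with probability at most
$$(4\delta)^J\le4\delta\,|\mathcal V|^{-L}. \tag{13}$$

A round makes at most $L$ calls and takes $O(L^3+L|\mathcal V|)$ expected steps. The final stage makes at most $|\mathcal V|^L$ calls and takes $O(L|\mathcal V|^L)$ steps. The expected number of calls is therefore at most
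$$\frac L{1-\varepsilon/4}+\frac\varepsilon4\le(1+\varepsilon)L.$$
The bound on steps follows in the same way. This proves Theorem 4.1(i).

### C.5 The error bound

An eligible text that is accepted in a round is verified, so it is decoded correctly. An error on an eligible text $W$ can therefore occur only in the final stage.

If $\{z_W-Ma'\}<a'$, then $Ma'\le z_W<(M+1)a'$, and level $L$ returns $M$. Condition on the history at the start of the final stage, and let $W\in\mathcal S$. By Lemma 2.4, $W$ is output and decoded wrongly with probability at most
$$\pi(W)(1-a')^{1/\pi(W)}\le\pi(W)\exp\Big(-\frac{a'Z}{P(W)}\Big)\le\pi(W)\exp\Big(-\frac{(1-\delta)^2a}{P(W)}\Big).$$

Averaged over histories, the factor $\pi(W)$ becomes the probability that the final stage is reached and outputs $W$. By Appendix C.3, that probability is at most $P(W)$. Dividing by $P(W)$ and using $(1-\delta)^2\ge1-\varepsilon$ gives (5). This completes the proof of Theorem 4.1. ∎

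### C.6 Proof of Proposition 4.3

Compare with the experiment in which each response has an independent key. By Appendix C.3, its responses have exactly the law of ordinary sampling.

Outside the final stage, a round reads only sub-keys of prefixes of its draft that begin with its chunk. The two experiments can therefore be coupled to agree until a final stage is reached, or until some round draws a chunk that is a prefix of a draft for an earlier response.

The first event has probability at most $Q8^{-J}$. For the second, an earlier draft has at most one prefix that is a chunk of the current model, and a round draws it with probability at most $e^{-\lambda}$. There are at most $QJ$ rounds in total. A union bound over pairs of rounds finishes the proof. ∎

## Appendix D. Minimum Number of Tokens

### D.1 Proof of Theorem 5.1

Draw a random tree model by choosing all its sets independently and uniformly. We first show that, for a fixed set $\mathcal A\subseteq\mathcal V^L$ of density $\theta$,
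$$\mathsf P\{\text{the support misses }\mathcal A\}\ge(1-K\theta)_+^{\,N}. \tag{14}$$

We use induction on the number of blocks. With no blocks, $K=N=1$ and $\theta$ is $0$ or $1$, so the claim holds.

Otherwise, let $\theta_v$ be the density of $\mathcal A$ among the texts with first block $v$. Let $K'$ and $N'$ be the products over the later blocks. The allowed first blocks $v_1,\dots,v_{d_1}$ are a sample without replacement, and their subtrees are independent. By induction and Jensen's inequality, the probability in (14) is at least
$$\mathsf E\prod_{i}(1-K'\theta_{v_i})_+^{\,N'}\ \ge\ \Big(\mathsf E\prod_i(1-K'\theta_{v_i})_+\Big)^{N'}.$$
Given $v_1,\dots,v_{i-1}$, the mean of $\theta_{v_i}$ is at most $Q_1\theta/(Q_1-d_1)$. The conditional mean of the $i$-th factor is thus at least $(1-K\theta)_+$. Since $N=d_1N'$, this proves (14).

For each key and message, let $\mathcal A$ be the set of texts decoded as that message, and let $\theta$ be its density. By the false alarm constraint, the expected densities sum to at most $\alpha$ over the messages. Fix a message with $\mathsf E\theta\le a$, and draw the tree model independently of the key.

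A distortion-free encoder outputs a text in the support almost surely. It therefore fails whenever the support misses $\mathcal A$. The right side of (14) is convex and nonincreasing in $\theta$, so the error averaged over tree models is at least $(1-Ka)_+^N$. Some tree model has at least this error, which proves (7).

For (8), Markov's inequality gives $K\theta<1$ with probability at least $1-Ka$. Fix such a key, and fix the encoder's coins. There are finitely many tree models, so outside a null set the output lies in the support for all of them.

By (14), some tree model has a support that misses $\mathcal A$. On that model the encoder outputs a text $W\notin\mathcal A$ after at most $q$ calls.

The answer to a call depends on just one set, namely the set attached to the complete blocks of the queried prefix. (If the unfinished block matches no member of that set, the model returns a fixed distribution.) Each set has at most $G$ possible values. So a random tree model agrees on all the sets involved with probability at least $G^{-q}$. When it does, the encoder receives the same answers, outputs the same $W$, and fails. Averaging over keys and coins proves (8). ∎

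### D.2 Proof of Corollary 5.2

All asymptotic estimates below are uniform in $m$, $\alpha$ and $\beta$. If $\zeta L\ge A+B+1$ and a $\zeta$-typical text is eligible, then (5) gives
$$\mathrm{err}(W)\le\exp(-e^{B+1}/2)\le\beta.$$
For (a) and (b), it remains to check eligibility.

**(a)** Put $z=c_0\zeta$ and $j=(1+z)^{-1/2}$. Since $2/c_0^2<4.81$ and $2/c_0<3.11$, the first condition in (2) gives $A/L\le z^2/(2+2z)$. Hence
$$\frac AL+\sqrt{\frac{2A}L}\le z\Big(\frac{1-j^2}2+j\Big)=z\Big(1-\frac{(1-j)^2}2\Big).$$
With $\mu=\zeta(1-j)^2/2>0$, this reads
$$\frac{A+\sqrt{2AL}}{c_0}\le(\zeta-\mu)L. \tag{15}$$

Now $\kappa=A+O(\log L)$ and $\lambda=O(\log L)$. So the right side of (4) is at most $(\zeta-\mu)L+O(\sqrt{L\log L})$. A typical text has $S^\circ(W)\ge\zeta L-\sqrt L$, and is therefore eligible for large $L$.

**(b)** Choose a constant $b$ with
$$\frac\zeta{1+\varepsilon}+\sqrt{\frac{2\zeta}b}+\frac1{2b}<\zeta. \tag{16}$$
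Apply Theorem 4.1 with vocabulary $\mathcal V^b$ and length $\lceil L/b\rceil$, padding the last block deterministically. One call to this block model costs at most $|\mathcal V|^b$ calls to the original model.

For a typical text, the block version of $S^\circ$ is at least $\zeta L-b\sqrt L$. We have $\kappa\le\zeta L/(1+\varepsilon)+O(\log L)$. Using the second term of the minimum, the right side of (4) is at most $L$ times the left side of (16), plus $o(L)$. So the text is eligible for large $L$.

**(c)** Apply (7) with block lengths between $b$ and $2b$, where $b=\lceil L^{1/3}\rceil$, and with $d_i=\lceil e^{\zeta b_i}\rceil$. Then
$$1\le Ne^{-\zeta L}\le(1+e^{-\zeta b})^L\to1,\qquad d_i/Q_i\le2e^{-(\ln|\mathcal V|-\zeta)b}.$$
The second estimate gives $K\to1$. Each token has surprisal at most $\max_i\ln d_i\le2\zeta b+1$, which is below $\sqrt L$ for large $L$. Thus every text of these models is $\zeta$-typical.

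Since $a\le\varepsilon/32$, for large $L$ we have
$$-N\ln(1-Ka)\le\frac{NKa}{1-Ka}\le(1+\varepsilon)\,a\,e^{\zeta L}.$$
Some text has at least the average error, which proves the first claim. For a $\beta$-reliable scheme it follows that $B\le\zeta L-A+\ln(1+\varepsilon)$, which proves the second. ∎

### D.3 Proof of Theorem 5.3

*Lower bound.* Use block lengths between $b$ and $2b$, with $d_i=\lceil e^{\zeta b_i}\rceil$. Take $b$ to be a constant so large that $d_i/Q_i\le1/2$ and $(\ln2)/b\le\tau/2$. Then $G$ is bounded by a constant, and all texts are $\zeta$-typical for large $L$. Also,
$$Ka\le2^{L/b}e^{-\tau L}\le e^{-\tau L/2}\le1/2.$$
By (8), $\beta^*(q)\ge G^{-q}/2\ge(2G)^{-q}$.

*Upper bound.* Let $\xi\in(0,1)$ be a small constant, and put $C_1=\xi/4$. Run Algorithms 2 and 3 with
$$\delta=e^{-\xi L},\qquad J=\lfloor q/L\rfloor-1,\qquad\lambda=\ln(J/\delta),$$
and with $\alpha\delta/2$ in place of $\alpha$. Since $q\ge3L$, we have $J\ge2$ and $J\ge q/(2L)$.

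Replace the final stage by ordinary sampling from $\pi$. This needs only $L$ calls. Indeed, if a prefix $U$ does not begin with a removed chunk, then $Z\pi(U)$ equals $P(U)$ minus the known probabilities of the removed chunks that begin with $U$. Otherwise $\pi(U)=0$. So the encoder never makes more than $(J+1)L\le q$ calls.

Appendices C.1–C.3 apply unchanged, as does the bound $(4\delta)^J$ on the probability of reaching the final stage. Since $\pi(W)\le P(W)/(1-\delta)$, every eligible text satisfies, for large $L$,
$$\mathrm{err}(W)\le\frac{(4\delta)^J}{1-\delta}\le(8\delta)^J\le e^{-\xi LJ/2}\le e^{-C_1q}.$$

Finally, $\kappa\le A+2\xi L+O(\log L)$ and $\lambda\le2\xi L$. By (15), the right side of (4) is at most
$$(\zeta-\mu)L+O(\sqrt\xi)\,L+o(L).$$
For small $\xi$ and large $L$, this is below $\zeta L-\sqrt L$. Every $\zeta$-typical text is then eligible. ∎
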